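# Uniform Approximation Needs an Exponentially Large Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai (2024) constructed a vocabulary of $O(d^2)$ piecewise affine mappings of $\mathbb R^d$ whose compositions approximate every orientation-preserving diffeomorphism uniformly and, for $d\ge2$, every continuous mapping in $L^p$. We determine how large a vocabulary must be when non-invertible targets are to be approximated uniformly. For $d\ge 2$, reaching error $\varepsilon$ on the unit ball of $C^s$ takes $\exp\Theta(\varepsilon^{-d/s})$ affine pieces in total, even if compositions may be arbitrarily long and all injective mappings are supplied for free. Up to the constant in the exponent, this is the size needed when composition is forbidden. For words that are ReLU networks of fixed width, we find three regimes. No vocabulary works below depth of order $\varepsilon^{-d/(2s)}$, exponentially many words are needed from there up to depth of order $\varepsilon^{-d/s}$, and two words suffice beyond that. We also show that the VC-dimension lower bound on the approximation error of one ReLU block holds for a stack of arbitrarily many blocks on $\mathbb R^d$. The proofs rest on a family of targets, each of which forces a single word of any approximating composition to record which target it is.

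## 1. Introduction

Deep networks build complicated mappings by composing simple ones. Cai (2024) showed that the simple mappings need not even be trainable. There is a finite set of flow maps of $\mathbb R^d$, a *vocabulary*, such that the choice of a sequence of its *words* is enough for universal approximation. There are $O(d^2)$ words, each with at most two affine pieces, and the same words serve for every accuracy.

Cai's words are invertible, and they reach non-invertible targets in $L^p$ with $p<\infty$. For an error bound that holds at every input, one has to add words that fold space. A wasteful way to do so is to list an $\varepsilon$-net of the target class and never compose. The $L^p$ theory suggests that composition should do far better. So we ask: *how large must a vocabulary be in order to approximate smooth mappings within $\varepsilon$ in the uniform norm?*

We show that composition saves at most a constant factor in the exponent of the size of the net. Table 1 compares the two norms.

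**Table 1.** Vocabulary needed for error $\varepsilon$ on the unit ball of $C^s$, for $d\ge2$. The networks have a fixed, sufficiently large width.

| Words | $L^p$ norm (Cai, 2024) | Uniform norm (this paper) |
|---|---|---|
| Piecewise affine | $O(d^2)$ pieces in total | $\exp\Theta(\varepsilon^{-d/s})$ pieces in total |
| ReLU, depth $\le c\varepsilon^{-d/(2s)}$ | $O(d^2)$ words | impossible |
| ReLU, depth between $C\varepsilon^{-d/(2s)}$ and $c\varepsilon^{-d/s}$ | $O(d^2)$ words | $\exp\Theta(\varepsilon^{-d/s})$ words |
| ReLU, depth $\ge C\varepsilon^{-d/s}$ | $O(d^2)$ words | two words suffice |

### 1.1 Contributions

1. We bound the number of targets in an explicit family that a vocabulary can approximate, in terms of a topological invariant of its individual words (Theorem 2.2). This determines the optimal size of a vocabulary up to the constant in the exponent (Corollary 2.3).
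2. We extend the approximation lower bound for a single ReLU block to arbitrarily long compositions of blocks with arbitrary weights (Theorem 5.1).
3. We locate both thresholds in Table 1 up to constant factors (Theorem 5.2).

### 1.2 Related works

**Finite vocabularies.** Dense, finitely generated semigroups of continuous mappings go back to Schreier and Ulam (1934) and Jarník and Knichal (1935). In these constructions a generator stores a whole dense sequence of mappings. Cai (2024) uses simple, explicit words. Ismailov (2026) uses two fixed univariate functions and allows addition as well as composition. We know of no earlier determination of the vocabulary size as a function of the uniform error.

**Topological obstructions.** Narrow networks are known to fail at uniform approximation (Hanin and Sellke, 2017; Johnson, 2019; Zhang et al., 2020; Hwang, 2023; Chu and Weinkove, 2026; Kuehn et al., 2026). These results use monotone activations, invertibility, or the absence of critical points. Our words may fold space in any way.

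The closest results on residual networks are those of Zhou et al. (2026), which extend Lin and Jegelka (2018). For targets $\mathbb R^d\to\mathbb R^d$, blocks with one hidden neuron are $L^p$-universal in state dimension $d$ and uniformly universal in state dimension $2d$. Their lower bound for blocks of arbitrary size concerns state dimensions below $d$. We obtain rates in state dimension exactly $d$.

**Approximation rates.** Optimal $\varepsilon$-nets of the $C^s$ ball have $\exp\Theta(\varepsilon^{-d/s})$ elements (Kolmogorov and Tikhomirov, 1959). Lower bounds for a single ReLU network come from its VC dimension (Yarotsky, 2017; Bartlett et al., 2019; Siegel, 2023). Neither argument applies directly to compositions of unbounded length, which can be dense in $L^p$.

**Sources of the method.** We use the argument of Borsuk (1933) on mappings with small fibres, and continuation by degree in the manner of Browder (1960). Proposition 3.2 is analogous to the fact that a polynomial with primitive monodromy is indecomposable (Ritt, 1922). The counting behind Theorem 5.1 adapts Warren (1968) and Bartlett et al. (2019).

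### 1.3 Outline

Section 2 gives the main theorem and the plan of its proof. Sections 3 and 4 carry out the two parts of the plan. Section 5 treats ReLU networks, and Section 6 concludes. The full proofs are in Appendices A–D.

## 2. Notations and main results

### 2.1 Preliminaries

We use the Brouwer degree and its standard properties: additivity, excision, the formula for Cartesian products, and homotopy invariance with varying domain. We also use Borsuk's theorem that an odd mapping has odd degree. See Chapter 1 of Deimling (1985).

The invariant that measures a word is the following.

**Definition 2.1.** The *coincidence set* of $\phi\in C(\mathbb R^d,\mathbb R^d)$ is
$$R(\phi)=\{(y,y')\in\mathbb R^d\times\mathbb R^d:\phi(y)=\phi(y')\}.$$
We write $\kappa(\phi)\in\{0,1,\dots,\infty\}$ for the number of its compact connected components.

There are three basic estimates.

- If $\phi$ is injective, then $R(\phi)$ is the diagonal and $\kappa(\phi)=0$.
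- Say that $\phi$ *has $k$ pieces* if $\mathbb R^d$ is covered by $k$ closed convex polyhedra on each of which $\phi$ is affine. Then $R(\phi)$ is a union of $k^2$ convex sets, so $\kappa(\phi)\le k^2$.
- If $\phi$ is polynomial of degree $k\ge1$, then $\kappa(\phi)\le(2k)^{2d}$. Indeed, a subset of $\mathbb R^n$ defined by equations of degree at most $k$ has at most $(2k)^n$ components (Milnor, 1964).

### 2.2 Notations

Fix integers $d\ge2$ and $s\ge1$, and let $\Omega=[0,1]^d$. We write $|\cdot|$ for the maximum norm, $B(z,r)$ and $\bar B(z,r)$ for its open and closed balls, and $\|\cdot\|$ for the uniform norm on $\Omega$. Unless stated otherwise, constants $c,C>0$ depend only on $d$ and $s$, and may change between occurrences.

We follow Cai's terminology. A *vocabulary* is a set $V\subset C(\mathbb R^d,\mathbb R^d)$, which we allow to be infinite. Its elements are *words*, and its *sentences* form the set
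$$\mathcal H_V=\{\phi_n\circ\dots\circ\phi_1:\ n\ge1,\ \phi_1,\dots,\phi_n\in V\}.$$
Let $\mathcal B^s$ be the set of $f\in C^s(\Omega,\mathbb R^d)$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. The error of $V$ is
$$\mathcal E(V)=\sup_{f\in\mathcal B^s}\ \inf_{g\in\mathcal H_V}\|f-g\|.$$

A *code* of length $N\ge3$ is a string $w\in\{1,2,3,4\}^N$ in which any three consecutive letters are distinct. There are $3\cdot2^N$ codes of length $N$.

### 2.3 Main theorem

**Theorem 2.2.** *There are a constant $c_0>0$ and mappings $f_w\in\mathcal B^s$, indexed by codes, with the following property. For every vocabulary $V$ and every $N\ge3$, the number of codes $w$ of length $N$ such that*
$$\inf_{g\in\mathcal H_V}\|f_w-g\|<c_0N^{-s/d}$$
*is at most $2\sum_{\phi\in V}\kappa(\phi)^5$.*

The bound is a sum over words. The length of the sentences does not enter it.

**Corollary 2.3.** *Let $S(\varepsilon)$ be the least total number of pieces in a piecewise affine vocabulary with $\mathcal E(V)\le\varepsilon$. For all sufficiently small $\varepsilon$,*
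$$\exp(c\,\varepsilon^{-d/s})\le S(\varepsilon)\le\exp(C\varepsilon^{-d/s}).$$
*The lower bound still holds if all continuous injective mappings are added at no cost. The upper bound is attained by sentences of length one. The same statements hold for polynomial vocabularies, with size measured by the sum of the degrees.*

**Remark 2.4.** Some measure of the complexity of a word is necessary. Take a dense sequence $(g_n)$ in $C(\Omega,\mathbb R^d)$ and a continuous $\phi$ with $\phi(x+2ne_1)=g_n(x)$ on $\Omega$. Then $\phi$ and the translation by $2e_1$ form a vocabulary with zero error.

It also matters that the words act on $\mathbb R^d$ itself. For smooth $f:\mathbb R^d\to\mathbb R^d$, the mapping $(x,y)\mapsto(x,y+f(x))$ is a diffeomorphism of $\mathbb R^{2d}$, to which Cai's theorem applies.

### 2.4 Sketch of the proof

We first define a target $F_w$ on a subset of a long box. It fixes a flat base, folds ten strips, and lays them on the base. The folded strips form five facing pairs, and each pair overlaps in a compact tube. One tube is straight. The other four take turns running along it, in the order given by $w$.

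**Part 1.** We join the strips and the base by wires. The wires prevent any strip from being folded before all strips have landed on the base. In an approximating sentence, one word must therefore perform all ten folds and the landing.

**Part 2.** The five tubes give five compact components of the coincidence set of that word, and these components determine $w$ up to reversal. So a word $\phi$ can serve at most $2\kappa(\phi)^5$ codes. Coiling the long box into $\Omega$ gives the scale $N^{-s/d}$.

## 3. Proof of Part 1: all folds occur at once

### 3.1 The ten folds

Fix a code $w$ of length $N$. Put $\delta=10^{-3}$, $L=10N+20$, and $I_m=[10m,10m+10]$ for $1\le m\le N$. Write points of $\mathbb R^d$ as $(t,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, with $|v|=0$ if $d=2$. Define the 1-Lipschitz functions
$$\gamma_0(t)=0,\qquad \gamma_i(t)=\min\Big\{3,\ \operatorname{dist}\Big(t,\ (-\infty,0]\cup\bigcup_{m:\,w_m=i}I_m\Big)\Big\}\quad(1\le i\le4),$$
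$$\rho(t)=\min\{1,\ |t-5|-1,\ |t-L+5|-1\}.$$
The function $\gamma_i$ gives the centre line of tube $i$, and $\rho$ gives its radius. Since $\rho$ is negative near $t=5$ and $t=L-5$, the tubes close up there.

For each of the ten indices $a=(i,\pm)$ with $0\le i\le4$, put
$$F_a(t,u,v)=\big(t,\ \gamma_i(t)\pm(|u|+|v|-\rho(t)),\ v\big),\qquad h_a(t,u,v)=\pm(u-\gamma_i(t))+\rho(t)-|v|.$$
Both are 4-Lipschitz. The mapping $F_a$ folds $\mathbb R^d$ along $u=0$ onto $\{h_a\ge0\}$, and
$$h_a(F_a(t,u,v))=|u|,\qquad h_{(i,+)}+h_{(i,-)}=2(\rho(t)-|v|).\tag{1}$$

### 3.2 The wires

Number the ten indices by $n_a\in\{1,\dots,10\}$ and put $o_a=(0,20n_a,0)$. Let
$$Q=[-2,L+1]\times[-11,11]^{d-1},\qquad D=[-1,L]\times[-3,3]^{d-1},$$
$$D^-=[-3,L]\times[-3,0]\times[-3,3]^{d-2}.$$
The compact set $A$ is the union of the following parts, and $F=F_w:A\to\mathbb R^d$ is defined on each part as stated.

- **Base.** On $Q$, $F$ is the identity.
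- **Strips.** For $x\in D\cup D^-$, $F(x+o_a)=F_a(x)$.
- **Comb.** The comb $K$ consists of the spine $\{-4\}\times[0,201]\times\{0\}$ and the ten teeth $[-4,-1]\times\{20n_a+1\}\times\{0\}$. On $K$, $F$ is the constant $(-1,0,0)$.
- **Tail.** On $[-4,-2]\times\{0\}\times\{0\}$, $F$ is affine, with $F(-4,0,0)=(-1,0,0)$ and $F(-2,0,0)=(-2,0,0)$.

Each tooth meets its strip only at $(-1,1,0)+o_a$, and $F_a(-1,1,0)=(-1,0,0)$. Hence $F$ is continuous. The set
$$T=K\cup\bigcup_a(D+o_a)$$
is connected and disjoint from $Q$. Since $F(T)\subset[-1,L]\times[-10,10]^{d-1}$, we have
$$\bar B(F(x),1)\subset Q\qquad\text{for all }x\in T.\tag{2}$$

A *sheet* is a continuous mapping $\sigma:Q'\to A$, defined on a compact set $Q'\subset\mathbb R^d$, with $F\circ\sigma=\mathrm{id}$. The inclusion of $Q$ is a sheet. The longer half of each strip gives another:
$$Q_a=\{-3\le t\le L,\ |v|\le3,\ 0\le h_a\le3\},\qquad \sigma_a(t,u,v)=\big(t,-h_a(t,u,v),v\big)+o_a .$$
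Its image is $D^-+o_a$.

### 3.3 All or nothing

Call a continuous mapping $G:A\to\mathbb R^d$ *faithful* if
$$G(x)=G(x')\quad\Longrightarrow\quad|F(x)-F(x')|<2\delta .$$
Every initial segment of a sentence that approximates $F$ within $\delta$ is faithful, because later words cannot separate points that have been identified. Under a faithful mapping, a sheet captures any connected set that lies over its interior and touches it.

**Lemma 3.1.** *Let $G$ be faithful and let $\sigma:Q'\to A$ be a sheet. Let $S\subset A$ be connected, with $\bar B(F(x),4\delta)\subset Q'$ for all $x\in S$. Then $G(S)$ is either contained in $G(\sigma(Q'))$ or disjoint from it.*

By (2), a faithful $G$ satisfies either $G(T)\subset G(Q)$ or $G(T)\cap G(Q)=\emptyset$. In the first case we say that $G$ has *landed*.

If a strip is folded, its longer half captures the wire that leads from its shorter half into the base. This forces a landing. Before the landing the strips are therefore unfolded, in the following sense.

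**Proposition 3.2.** *Suppose that $G$ is faithful and has not landed. If $\bar B(x,0.6)\subset D$, then for every $a$ the point $G(x+o_a)$ is interior to $G(B(x,0.1)+o_a)$.*

## 4. Proof of Part 2: one word records the code

### 4.1 The codes spelled by a word

Let $Z_0,\dots,Z_4$ be components of $R(\phi)$, and put $P_i=\{\phi(y):(y,y')\in Z_i\}$. Define a coloured graph $\Gamma(Z_0,\dots,Z_4)$ as follows. For $1\le i\le4$, it has one vertex of colour $i$ for each connected component of $P_0\cap P_i$. Two vertices of different colours are adjacent when the corresponding sets intersect.

Let $\Pi_w$ be the path on the vertices $1,\dots,N$ in which $m$ has colour $w_m$. A *morphism* is a mapping of vertices that preserves colours and adjacency.

**Definition 4.1.** A word $\phi$ *spells* $w$ if there are compact components $Z_0,\dots,Z_4$ of $R(\phi)$ and morphisms
$$\Pi_w\to\Gamma(Z_0,\dots,Z_4)\to\Pi_w.$$

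This property involves the word alone, and no sentence in which it occurs.

**Lemma 4.2.** *A coloured graph admits morphisms from and to $\Pi_w$ for at most two codes $w$ of length $N$. Hence $\phi$ spells at most $2\kappa(\phi)^5$ codes of length $N$.*

### 4.2 The word that causes the landing

**Proposition 4.3.** *Let $G_0:A\to\mathbb R^d$ be continuous and injective. Let $\phi_1,\dots,\phi_n$ be words with $\kappa(\phi_j)<\infty$, and put $G_j=\phi_j\circ G_{j-1}$. Suppose that $H\in C(\mathbb R^d,\mathbb R^d)$ is injective on $G_n(A)$ and that $|H\circ G_n-F_w|<\delta$ on $A$. Then some $\phi_j$ spells $w$.*

The word in question is the first one after which $G_j$ has landed. Two facing strips overlap in their tube only at points far from their edges. By Proposition 3.2, these points are still interior points of the strips when the word acts. The overlap is thus a compact and relatively open subset of $R(\phi_j)$, whatever the word does elsewhere. A degree argument then selects one component that runs along the whole tube.

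### 4.3 Passing to the unit cube

The set $A$ lies in a box of length $O(N)$ and bounded cross-section. We coil this box into a cube of side $O(N^{1/d})$, extend and smooth the target, and rescale.

**Proposition 4.4.** *There is $c_0>0$ such that, for every code $w$ of length $N$, some $f_w\in\mathcal B^s$ has the following property. If the words $\phi_1,\dots,\phi_n$ have finite $\kappa$ and*
$$\|\phi_n\circ\dots\circ\phi_1-f_w\|<c_0N^{-s/d},$$
*then some $\phi_j$ spells $w$.*

Theorem 2.2 follows from Proposition 4.4 and Lemma 4.2.

## 5. Vocabularies of ReLU networks

Proposition 4.4 also applies when the words have trainable weights. We then have to count the codes spelled by a whole parametrized family.

Consider a feedforward architecture with $d$ inputs, $d$ affine outputs, and $U\ge1$ ReLU units in $\ell$ hidden layers. Every unit and output has a bias, and $W$ is the total number of weights and biases. Connections may skip layers, so residual blocks are included. A *block* is a mapping computed by this architecture for some real weights.

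**Theorem 5.1.** *Let $V$ consist of all blocks of one architecture, together with all continuous injective mappings of $\mathbb R^d$. Then*
$$\mathcal E(V)\ge c\,\big(\min\{W\ell\log W,\ WU\}\big)^{-s/d}.$$

The two terms in the minimum are the VC-dimension bounds of Bartlett et al. (2019) for a single block. Table 2 compares the theorem with known uniform upper bounds, applied to each output coordinate. Stacking arbitrarily many blocks improves the worst-case error by at most a logarithmic factor in the first row, and by at most a constant factor in the other two.

**Table 2.** Worst-case uniform error on $\mathcal B^s$, up to constants.

| Block | Upper bound, one block | Lower bound, any number of blocks |
|---|---|---|
| One hidden layer of $M$ units, $s<(d+3)/2$ | $M^{-s/d}$ (Yang and Zhou, 2023) | $(M\log M)^{-s/d}$ |
| Width $d(25d+31)$, depth $\ell$ | $\ell^{-2s/d}$ (Siegel, 2023, Theorem 1) | $\ell^{-2s/d}$ |
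| Width $M$, depth $C\le\ell\le M$, $s=1$ | $(M^2\ell^2\log M)^{-1/d}$ (Shen et al., 2022) | $(M^2\ell^2\log M)^{-1/d}$ |

For fixed width, we can now describe the trade-off between the depth of the words and their number.

**Theorem 5.2.** *There is $M_0=M_0(d,s)$ such that the following holds for each width $M\ge M_0$ and all sufficiently small $\varepsilon$, with constants depending on $d,s,M$. Consider vocabularies of ReLU networks of width $M$ and depth at most $\ell$ that satisfy $\mathcal E(V)\le\varepsilon$.*

1. *If $\ell\le c\,\varepsilon^{-d/(2s)}$, there is no such vocabulary, finite or infinite.*
2. *If $C\varepsilon^{-d/(2s)}\le\ell\le c\,\varepsilon^{-d/s}$, the smallest one has $\exp\Theta(\varepsilon^{-d/s})$ words.*
3. *If $\ell\ge C\varepsilon^{-d/s}$, there is one with two words.*

In the third regime one word is a translation, which moves $\Omega$ to an address. The other word reads a description of the target from that address.

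## 6. Conclusion

For smooth targets in dimension $d\ge2$, a fixed vocabulary of simple words reaches every accuracy in $L^p$. In the uniform norm, the logarithm of the size of the vocabulary must be of the order of the metric entropy of the target class. The reason is that exponentially many targets cannot be folded gradually, and a simple word can fold only a few of them.

Our bounds concern the worst case, and special classes such as diffeomorphisms are much cheaper. The proof also uses the equality of the input, state and output dimensions, since this is what makes the image of a sheet contain open sets. It does not determine the vocabulary size for scalar targets, or for state dimensions strictly between $d$ and $2d$.

## A. Additional lemmas

**Lemma A.1** (Borsuk). *Let $E:\bar B(z,r)\to\mathbb R^d$ be continuous, with $E(y)\ne E(y')$ whenever $|y-y'|\ge r$. Then $\deg(E,B(z,r),E(z))$ is odd. In particular, $E(z)$ is interior to $E(B(z,r))$.*

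*Proof.* The homotopy $y\mapsto E(z+y)-E(z-\lambda y)$, $0\le\lambda\le1$, has no zero on $|y|=r$. At $\lambda=1$ it is an odd mapping, so the degree is odd. The degree is locally constant in the target point, which gives the last assertion. ∎

**Lemma A.2.** *Let $X=[-5,L+2]\times[-210,210]^{d-1}$. There are $1\le\Lambda\le CN^{1/d}$ and $\Psi:X\to[0,\Lambda]^d$ such that*
$$\min\{1,|x-x'|\}\le|\Psi(x)-\Psi(x')|\le C|x-x'|.\tag{3}$$

*Proof.* Let $n=\lceil(2L+14)^{1/d}\rceil$. Order the unit cubes of $[0,n]^d$ in the usual back-and-forth way, so that consecutive cubes share a facet. In every cube except the first and last, join the centres of the entry and exit facets by a segment or by a quarter circle of radius $1/2$, perpendicular to both facets. This gives a $C^1$ curve of length at least $\frac\pi4(n^d-2)\ge L+7$.

Parametrize the curve by arclength and choose a parallel orthonormal normal frame. Using this frame and a fixed rescaling, map the cross-sections of $X$ into the normal discs of Euclidean radius $1/10$. The resulting mapping is uniformly Lipschitz. Over two consecutive cubes it is, up to isometries, a restriction of one of finitely many bi-Lipschitz embeddings of a cylinder. The part of the tube in a cube has Euclidean distance at least $2/5$ from every grid cube other than that cube, its predecessor and its successor.

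So the left inequality in (3) holds up to a constant factor. A fixed dilation removes this factor. ∎

The next lemma is the usual proof of the bound on sign conditions (Warren, 1968; Basu et al., 2006), keeping track of which polynomials occur together.

**Lemma A.3.** *Let $\mathcal P_1,\dots,\mathcal P_n$ be finite sets of polynomials on $\mathbb R^W$ of degree at most $\Delta$, where $\Delta\ge1$. Suppose that the sets $O_r=\{\theta:p(\theta)>0\text{ for all }p\in\mathcal P_r\}$ are nonempty and pairwise disjoint. Let $\tau$ be the number of sets of at most $W$ polynomials that are contained in some $\mathcal P_r$. Then $n\le\tau(2\Delta)^W$.*

*Proof.* Choose numbers $\eta_p>0$ so small that each set $K_r=\{p\ge\eta_p\text{ for all }p\in\mathcal P_r\}$ is nonempty. The image of a polynomial mapping $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. We may therefore also require that no $W+1$ of the equations $p=\eta_p$ have a common solution.

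Choose $\theta\in K_r$ for which $S=\{p\in\mathcal P_r:p(\theta)=\eta_p\}$ is maximal. Then $S$ has at most $W$ elements. Let $Y_S=\{p=\eta_p\text{ for all }p\in S\}$. The set $K_r\cap Y_S$ is closed in $Y_S$, and by maximality it is also open in $Y_S$. Hence $K_r$ contains a component of $Y_S$. The sets $K_r$ are disjoint, and each $Y_S$ has at most $(2\Delta)^W$ components by Milnor's bound. ∎

## B. Proofs of lemmas and propositions

### B.1 Proof of Lemma 3.1

The set $S'=\{x\in S:G(x)\in G(\sigma(Q'))\}$ is closed in $S$, since $Q'$ is compact.

Let $x\in S'$, say $G(x)=G(\sigma(z))$. Faithfulness gives $|z-F(x)|<2\delta$, so $\bar B(z,2\delta)\subset Q'$. It also shows that $G\circ\sigma$ separates points at distance at least $2\delta$. By Lemma A.1, $G(x)$ is interior to $G(\sigma(Q'))$. Thus $S'$ is open in $S$ as well, so it is empty or all of $S$. ∎

### B.2 Proof of Proposition 3.2

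By Lemma A.1, it suffices to rule out points $y=(t,u,v)$ and $y'=(t',u',v')$ in $\bar B(x,0.1)$ with
$$G(y+o_a)=G(y'+o_a),\qquad|y-y'|\ge0.1 .$$
For such points, faithfulness and (1) give $|t-t'|<2\delta$, $|v-v'|<2\delta$ and $\big||u|-|u'|\big|<8\delta$. Hence $|u-u'|\ge0.1$. After exchanging the two points if necessary, $u>0.04$ and $u'<0$. In particular $y'\in D^-$, so $G(y+o_a)\in G(\sigma_a(Q_a))$.

Let $S\subset A$ be the following path. It runs straight from $y+o_a$ to $(-1,1,0)+o_a$. It then follows the tooth, the spine and the tail to $(-2,0,0)$. Finally it runs straight to the origin inside $Q$.

Since $\bar B(y,0.5)\subset D$, the mapping $F$ sends the first segment into
$$\{-1\le t\le L-0.5,\ \ |v|\le2.5,\ \ 0.04\le h_a\le2.5\}.$$
It sends the rest of $S$ into $[-2,0]\times\{0\}\times\{0\}$, where $h_a=1$. As $h_a$ is 4-Lipschitz and $16\delta<0.04$, Lemma 3.1 applies to $S$ and $\sigma_a$.

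It follows that $G(0)=G(\sigma_a(z))$ for some $z\in Q_a$. Faithfulness gives $|z|<2\delta$, so $\sigma_a(z)\in D+o_a\subset T$. Thus $G(T)$ meets $G(Q)$, and $G$ has landed. This is a contradiction. ∎

### B.3 Proof of Lemma 4.2

Suppose that a graph admits morphisms from and to both $\Pi_w$ and $\Pi_{w'}$. Composition gives a morphism $\lambda:\Pi_w\to\Pi_{w'}$. It satisfies $|\lambda(m+1)-\lambda(m)|=1$. Also $\lambda(m+2)\ne\lambda(m)$, because $w_{m+2}\ne w_m$. So $\lambda$ is strictly monotone. Both paths have $N$ vertices, so $w'$ is $w$ or its reversal.

The second assertion follows because there are $\kappa(\phi)^5$ choices of five compact components. ∎

### B.4 Proof of Proposition 4.3

**(1) Choice of the word.** Put $H_n=H$ and $H_{j-1}=H_j\circ\phi_j$. Then
$$|H_j\circ G_j-F|<\delta\quad\text{on }A,\tag{4}$$
so every $G_j$ is faithful. The mapping $G_0$ is injective and has not landed.

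We check that $G_n$ has landed. Let $x\in T$ and $p=H(G_n(x))$. By (2) and (4), $\bar B(p,\delta)\subset Q$, and $z\mapsto z+p-H(G_n(z))$ maps this ball into itself. A Brouwer fixed point $z$ satisfies $H(G_n(z))=p$. Injectivity of $H$ on $G_n(A)$ gives $G_n(x)=G_n(z)\in G_n(Q)$.

Let $j\ge1$ be the first index for which $G_j$ has landed. Write $G=G_{j-1}$ and $\phi=\phi_j$. In steps (2) and (3), fix $i\in\{0,\dots,4\}$ and put $a=(i,+)$, $b=(i,-)$.

**(2) A compact open part of $R(\phi)$.** Let $D'=[5,L-5]\times[-3,3]^{d-1}\subset D$, and consider the compact set
$$Y_i=R(\phi)\cap\big(G(D'+o_a)\times G(D'+o_b)\big).$$
Take a point $(G(x+o_a),G(x'+o_b))$ of $Y_i$, with $x=(t,u,v)$ and $x'=(t',u',v')$ in $D'$. Faithfulness of $G_j$ gives $|F_a(x)-F_b(x')|<2\delta$. By (1),
$$|u|+|u'|=h_a(F_a(x))+h_b(F_b(x'))<2(\rho(t)-|v|)+8\delta .$$
Hence $|u|<2.01$, $|v|<1.01$ and $\rho(t)>-0.01$. The last inequality gives $5.99<t<L-5.99$. So $\bar B(x,0.9)\subset D'$, and the same holds for $x'$ by symmetry.

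By Proposition 3.2, the chosen point is interior to $G(D'+o_a)\times G(D'+o_b)$. Thus $Y_i$ is open in $R(\phi)$. Being also compact, it is a union of compact components of $R(\phi)$. There are finitely many of these, since $\kappa(\phi)<\infty$.

**(3) One component covers the centre line.** Put $z(t)=(t,\gamma_i(t),0)$ for $t\in I=[10,L-10]$. We claim that some component $Z_i$ of $Y_i$ satisfies
$$G_j(z(t))\in P_i=\{\phi(y):(y,y')\in Z_i\}\qquad\text{for all }t\in I.\tag{5}$$

Let $E_a=G_j\circ\sigma_a$ and $E_b=G_j\circ\sigma_b$, and fix $z=z(t)$. Since $h_a(z)=1$, the ball $\bar B(z,6\delta)$ lies in $Q\cap Q_a$, and $\sigma_a$ maps it into $D'+o_a$.

As $G_j$ has landed, $E_a(z)=G_j(z')$ for some $z'\in Q$, and faithfulness gives $|z'-z|<2\delta$. Apply Lemma 3.1 to the sheet $\sigma_a$ and the segment $[z',z]\subset Q$. It gives $z''\in Q_a$ with $E_a(z'')=G_j(z)$. By faithfulness, every solution $y\in Q_a$ of $E_a(y)=G_j(z)$ lies in $B(z,2\delta)\cap B(z'',2\delta)$. Lemma A.1 at $z''$ and excision show that
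$$\deg\big(E_a,B(z,2\delta),G_j(z)\big)\ \text{ is odd.}$$
The same holds for $b$. Therefore the mapping
$$\Theta_t(y,y')=\big(E_a(z(t)+y)-G_j(z(t)),\ \ E_b(z(t)+y')-G_j(z(t))\big)$$
has no zero on the boundary of $B(0,2\delta)^2$ and has odd degree at $0$.

Let $\mathcal Z\subset I\times B(0,2\delta)^2$ be the compact set of all zeros $(t,y,y')$. The formula
$$(t,y,y')\mapsto\big(G(\sigma_a(z(t)+y)),\ G(\sigma_b(z(t)+y'))\big)$$
defines a continuous mapping $\mathcal Z\to Y_i$. The preimages of the components of $Y_i$ split $\mathcal Z$ into finitely many disjoint compact sets. Enclose these in disjoint relatively open subsets of $I\times B(0,2\delta)^2$.

By homotopy invariance, the degree of $\Theta_t$ on the $t$-slice of each open set is independent of $t$. These degrees have an odd sum, so one of them is nonzero. The corresponding part of $\mathcal Z$ contains a zero for every $t\in I$. Its component $Z_i$ satisfies (5).

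**(4) The two morphisms.** Let $\Gamma=\Gamma(Z_0,\dots,Z_4)$. Both $\gamma_0$ and $\gamma_{w_m}$ vanish on $I_m$. By (5), the connected set $G_j(I_m\times\{0\}\times\{0\})$ lies in $P_0\cap P_{w_m}$. Send $m$ to the component containing this set. Consecutive intervals intersect, so this is a morphism $\Pi_w\to\Gamma$.

For the other direction, let $p\in P_i$ and write $H_j(p)=(t,u,v)$. We have $p=G_j(x+o_{(i,+)})=G_j(x'+o_{(i,-)})$ for some $x,x'\in D'$. By (4) and (1), $t>4$ and $h_{(i,\pm)}(H_j(p))>-4\delta$ for both signs. Hence $|u-\gamma_i(t)|<1.01$.

If $p\in P_0\cap P_i$ with $i\ge1$, it follows that $\gamma_i(t)<2.02$. Since $t>4$, this means that
$$t\in J_m=(10m-3,10m+13)\quad\text{for some }m\text{ with }w_m=i.$$
The open intervals $J_m$ and $J_{m'}$ meet only when $|m-m'|\le1$. In particular, those of the same colour are disjoint. The first coordinate of $H_j$ therefore maps each component of $P_0\cap P_i$ into a single $J_m$ with $w_m=i$. Send that vertex to $m$. Adjacent vertices go to intersecting intervals of different colours, so their indices differ by one. This is a morphism $\Gamma\to\Pi_w$. ∎

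### B.5 Proof of Proposition 4.4

**(1) Uniform bounds for $F$.** We have $|F(x)-x|\le C$ on $A$. The set $A$ is a union of boxes with integer vertices, some of them degenerate, and $F$ is 4-Lipschitz on each box. If $|x-x'|<1$, then boxes containing $x$ and $x'$ share a point whose coordinates lie between those of $x$ and $x'$. Hence $|F(x)-F(x')|\le8|x-x'|$ for such pairs.

**(2) The target.** Take $X,\Psi,\Lambda$ from Lemma A.2. Both $A$ and $F(A)$ lie in $X$, at distance at least $1$ from $\partial X$. Define $q$ on $\Psi(A)$ by
$$q(\Psi(x))=\Psi(F(x))-\Psi(x).$$
By step (1) and (3), $q$ is bounded by $C$ and is $C$-Lipschitz on pairs at distance less than $1$. Boundedness makes it $C$-Lipschitz on all pairs.

Extend $q$ coordinatewise to a bounded Lipschitz mapping on $\mathbb R^d$ with the same bounds, and mollify at a fixed small scale. We get $\tilde q$ with $|\tilde q-q|\le\delta/2$ on $\Psi(A)$, and with derivatives up to order $s$ bounded independently of $N$ and $w$. Put
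$$f_w(x)=\mu\Lambda^{-s}\big(\Lambda x+\tilde q(\Lambda x)\big),\qquad x\in\Omega .$$
Since $s\ge1$ and $\Lambda\ge1$, a small constant $\mu=\mu(d,s)>0$ ensures $f_w\in\mathcal B^s$. Choose $c_0$ so that $c_0N^{-s/d}\le\mu\Lambda^{-s}\delta/2$ for all $N$.

**(3) Reduction to Proposition 4.3.** Let $g=\phi_n\circ\dots\circ\phi_1$ satisfy $\|g-f_w\|<c_0N^{-s/d}$. Put $G_0=\Lambda^{-1}\Psi|_A$ and $G_n=g\circ G_0$. For $x\in A$,
$$|\mu^{-1}\Lambda^sG_n(x)-\Psi(F(x))|<\delta .$$
By (3), the ball $B(\Psi(F(x)),1)$ misses $\Psi(\partial X)$. By invariance of domain and connectedness, it lies in $\Psi(X)$.

Thus $H(y)=\Psi^{-1}(\mu^{-1}\Lambda^sy)$ is defined, continuous and injective on the compact set $G_n(A)$. Extend it to $\mathbb R^d$ by Tietze's theorem. The left inequality in (3) gives $|H\circ G_n-F|<\delta$, so Proposition 4.3 applies. ∎

## C. Proof of the main theorems

### C.1 Proof of Theorem 2.2

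We may assume that the sum is finite, so that every word has finite $\kappa$. By Proposition 4.4, each code counted in the theorem is spelled by a word of $V$. By Lemma 4.2, a word $\phi$ spells at most $2\kappa(\phi)^5$ of them. ∎

### C.2 Proof of Corollary 2.3

Let $N$ be the largest integer with $c_0N^{-s/d}>\varepsilon$. For small $\varepsilon$ we have $N\ge3$ and $N\ge c\varepsilon^{-d/s}$. If $\mathcal E(V)\le\varepsilon$, Theorem 2.2 gives
$$\sum_{\phi\in V}\kappa(\phi)^5\ge2^N\ge\exp(c\varepsilon^{-d/s}).\tag{6}$$
Injective words contribute nothing. If the other words have $k$ pieces in total, the left side is at most $k^{10}$. If they are polynomials whose degrees sum to $k$, it is at most $(2k)^{10d}$. This proves the lower bounds.

For the upper bounds, take an $\varepsilon/2$-net in $\mathcal B^s$ with at most $\exp(C\varepsilon^{-d/s})$ elements (Kolmogorov and Tikhomirov, 1959). Interpolate each element on a standard triangulation of mesh $c\varepsilon$, and precompose with the coordinatewise projection $\mathbb R^d\to\Omega$. This gives a word with $O(\varepsilon^{-d})$ pieces and error at most $\varepsilon/2$. In the polynomial case, Jackson's theorem gives a word of degree $O(1/\varepsilon)$ with the same error. These polynomial factors are absorbed in the exponential. ∎

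## D. Proofs for ReLU networks

### D.1 Proof of Theorem 5.1

We use two standard facts.

- **(F1)** The signs of all minors of the coefficient matrix of a list of affine functions, constant terms included, determine the set of sign vectors that the list takes. This is the fact that the chirotope of an oriented matroid determines its covectors, applied to the matrix with an identity block appended (Björner et al., 1999).
- **(F2)** A list of $m$ polynomials of degree at most $\Delta$ in $n$ variables takes at most $(Cm\Delta)^n$ sign vectors, with $C$ absolute (Warren, 1968; Basu et al., 2006).

**(1) Patterns.** Let $\phi_\theta$ be the block with parameters $\theta\in\mathbb R^W$, and number its units layer by layer. For $\alpha\in\{0,1\}^U$, replace the ReLU at unit $r$ by multiplication by $\alpha_r$. Denote the resulting pre-activations by $\zeta_r^\alpha(x)$ and the output by $\phi^\alpha(x)$. They are affine in $x$, and their coefficients are polynomials in $\theta$ of degree at most $\ell+1$.

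A point $x$ *has pattern* $\alpha$ if $\zeta_r^\alpha(x)>0$ whenever $\alpha_r=1$, and $\zeta_r^\alpha(x)\le0$ whenever $\alpha_r=0$. Every point has exactly one pattern. Let $\mathcal I(\theta)$ be the set of patterns that occur. Let $\Omega_\alpha$ be the polyhedron obtained by making all these inequalities weak. The polyhedra $\Omega_\alpha$ with $\alpha\in\mathcal I(\theta)$ cover $\mathbb R^d$, and $\phi_\theta=\phi^\alpha$ on $\Omega_\alpha$. In particular, $\kappa(\phi_\theta)\le4^U$.

To eight patterns $\alpha^1,\dots,\alpha^8$ we attach the coefficient matrix of the following affine functions of $(x_1,\dots,x_8)\in\mathbb R^{8d}$:
$$\zeta_r^{\alpha^p}(x_q)\quad\text{and the coordinates of}\quad\phi^{\alpha^p}(x_p)-\phi^{\alpha^q}(x_q)\qquad(r\le U;\ p,q\le8).$$
Each such matrix has at most $(2U)^C$ minors, of degree at most $C\ell$ in $\theta$. Call $\theta$ *generic* if every minor of every such matrix is either the zero polynomial or nonzero at $\theta$. Generic parameters are dense.

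**(2) Classes of parameters.** For generic $\theta$, consider the matrices attached to tuples in $\mathcal I(\theta)^8$. Let $\mathcal P(\theta)$ consist of their nonzero minors, each with the sign that makes it positive at $\theta$. The *class* of $\theta$ is the open set $O(\theta)$ on which all members of $\mathcal P(\theta)$ are positive.

We claim that $\mathcal I(\theta')=\mathcal I(\theta)$ for $\theta'\in O(\theta)$. Fact (F1) gives $\mathcal I(\theta)\subset\mathcal I(\theta')$. Suppose that $\beta\in\mathcal I(\theta')\setminus\mathcal I(\theta)$. Choose $\alpha\in\mathcal I(\theta)$ with the longest common prefix with $\beta$, and let $r$ be the first position where they differ.

The first $r$ pre-activations are the same functions for $\alpha$ and $\beta$. The first $r$ inequalities of $\beta$ are solvable at $\theta'$, so by (F1) they are solvable at $\theta$. The pattern of a solution belongs to $\mathcal I(\theta)$ and agrees with $\beta$ in the first $r$ positions. This contradicts the choice of $\alpha$ and proves the claim.

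Consequently, a generic $\theta'\in O(\theta)$ has $\mathcal P(\theta')=\mathcal P(\theta)$. Two classes that meet share a generic point, so distinct classes are disjoint.

**(3) Each class spells few codes.** The set $R(\phi_\theta)$ is the union of the closed convex sets
$$R_{\alpha\beta}=\{(x,x')\in\Omega_\alpha\times\Omega_\beta:\phi^\alpha(x)=\phi^\beta(x')\},\qquad\alpha,\beta\in\mathcal I(\theta).$$
By (F1), the class determines which of these sets are nonempty and which pairs intersect. It therefore determines the components of $R(\phi_\theta)$ as collections of pairs $(\alpha,\beta)$.

For five such components, $P_i$ is the corresponding union of the polyhedra $\phi^\alpha(\Omega_\alpha)\cap\phi^\beta(\Omega_\beta)$. So $P_0\cap P_i$ is a finite union of closed convex sets, each an intersection of four images. Whether two of these sets meet is a question about eight images, and by (F1) the class determines the answer.

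Hence the class determines all the graphs $\Gamma(Z_0,\dots,Z_4)$, of which there are at most $4^{5U}$. By Lemma 4.2, the blocks of one class together spell at most $2\cdot4^{5U}$ codes of length $N$.

**(4) There are few classes.** Let $P$ be the number of lists of $8W$ patterns that lie in a common $\mathcal I(\theta)$. Clearly $P\le2^{8WU}$.

For a second bound, regard $\theta$ and $8W$ input points together as $(8d+1)W$ variables. Once the patterns of these points are fixed in the earlier layers, their pre-activations in the next layer are at most $8WU$ polynomials of degree at most $\ell+1$. Apply (F2) at each of the $\ell$ layers and use $\ell\le U\le W$. This gives $P\le W^{CW\ell}$.

A nonempty set of at most $W$ polynomials from one $\mathcal P(\theta)$ is specified by such a list and by $W$ choices of a signed minor. By Lemma A.3, the number of classes is at most
$$\big(1+P(2U)^{CW}\big)(C\ell)^W\le\exp\big(C\min\{W\ell\log W,\ WU\}\big).$$

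**(5) Conclusion.** Suppose that $\mathcal E(V)<c_0N^{-s/d}$. Every $f_w$ with $w$ of length $N$ then has a sentence at distance less than $c_0N^{-s/d}$. This strict inequality survives small changes of the weights, so we may take all blocks in the sentence to be generic.

Injective words spell no code. By Proposition 4.4, all $3\cdot2^N$ codes are therefore spelled by generic blocks. Steps (3) and (4) give $N\le C\min\{W\ell\log W,WU\}$. For the least integer $N\ge3$ above this bound, we must have $\mathcal E(V)\ge c_0N^{-s/d}$. ∎

### D.2 Proof of Theorem 5.2

Take $M_0\ge d(25d+31)$, large enough for the construction in (3) below. A real number $y$ can be carried through a layer as $\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$. In particular, all networks of depth at most $\ell$ are blocks of the architecture of depth $\ell$.

**(1)** For this architecture $WU\le C\ell^2$. Theorem 5.1 gives $\mathcal E(V)\ge c\,\ell^{-2s/d}$, which proves the first assertion.

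**(2)** Each word has $\kappa\le4^{M\ell}$. By (6), the number of words is at least $4^{-5M\ell}\exp(c\varepsilon^{-d/s})$. This gives the lower bound when $\ell$ is at most a sufficiently small multiple of $\varepsilon^{-d/s}$.

For the upper bound, take the net from Appendix C.2. By Theorem 1 of Siegel (2023), each coordinate of an element of $\mathcal B^s$ is uniformly within $C\ell^{-2s/d}$ of a network of width $25d+31$ and depth $\ell$. For $\ell\ge C\varepsilon^{-d/(2s)}$, one word for each element of the net is enough.

**(3)** We combine the multilevel allocation of bits of Birman and Solomyak (1967), bit extraction as in Bartlett et al. (2019), and approximate multiplication.

*Expansion.* Let $\chi(y)=\prod_{i=1}^d\max\{0,1-|y_i|\}$. For $f\in\mathcal B^s$ and $\nu\in\{0,\dots,2^j\}^d$, let $p_{j,\nu}$ be the Taylor polynomial of $f$ of degree $s-1$ at $2^{-j}\nu$. Put $f_j(x)=\sum_\nu\chi(2^jx-\nu)p_{j,\nu}(x)$. Then $\|f-f_j\|\le C2^{-js}$ and
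$$f_j-f_{j-1}=\sum_{|\nu-2\nu'|<3}\chi(2^jx-\nu)\,\chi(2^{j-1}x-\nu')\,(p_{j,\nu}-p_{j-1,\nu'}).$$
By Taylor's theorem, the last factor has coefficients $O(2^{-js})$ as a polynomial in $2^jx-\nu$. So each coordinate of $f_J$ has the form
$$C\sum_{j=0}^J2^{-js}\sum_{k\le C2^{jd}}b_{jk}\,\psi_{jk}(x),\qquad|b_{jk}|\le1 .$$
Here $\psi_{jk}$ does not depend on $f$. It is a product of at most $2d+s$ univariate factors, each a hat function or a linear function clipped to $[-1,1]$. At each $x$ and each level $j$, all but $C$ of the $\psi_{jk}$ have a vanishing factor.

*Rounding and multiplication.* Round $b_{jk}$ to a multiple of $\eta_j=2^{-(s+1)(J-j)-1}$, which takes $O(J-j+1)$ bits. The network of Yarotsky (2017, Proposition 3) multiplies two numbers in $[-1,1]$ with error at most $\eta_j$, and returns zero if either number is zero. It has depth $O(J-j+1)$, and it has bounded width when its partial sums are carried along.

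Iterating it, with clipping to $[-1,1]$, computes $b_{jk}\psi_{jk}$ within $C\eta_j$, and exactly when a factor vanishes. The total error is at most
$$C2^{-Js}+C\sum_{j\le J}2^{-js}\eta_j\le C2^{-Js}.$$
The total number $b$ of bits and the total depth of the multiplications are both at most $C\sum_{j\le J}2^{jd}(J-j+1)\le C2^{Jd}$.

*The two words.* Let $n<2^b$ be the integer whose binary digits are these bits, listed in the order in which they are used. Let $y=x+2ne_1$ with $x\in\Omega$. The first of the $b$ digits equals
$$\mathrm{ReLU}(y_1-2^b+1)-\mathrm{ReLU}(y_1-2^b).$$
Subtracting $2^b$ times this digit from $y_1$ reduces $b$ by one.

Define a network $\phi$ as follows. It saves a copy of $y_1$ and removes all $b$ digits, which recovers $x$. It then reads the digits again from the copy. It assembles each coefficient in turn, computes the corresponding product, and adds it to one of $d$ running sums.

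Only boundedly many numbers are stored at any time, so $\phi$ has width at most $M_0(d,s)$ and depth at most $C2^{Jd}$. Its weights do not depend on $f$, and
$$|\phi(x+2ne_1)-f(x)|\le C2^{-Js}\qquad(x\in\Omega).$$
Take the least $J$ with $C2^{-Js}\le\varepsilon$. Then $\phi$ has depth $O(\varepsilon^{-d/s})$, and the vocabulary consisting of $\phi$ and $x\mapsto x+2e_1$ has error at most $\varepsilon$. ∎
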